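# The Price of Determinism in Signal Enhancement

Claude

*Autonomous unpublished manuscript*

**Abstract**—Signal enhancement has been cast as the search for a deterministic system that loses little relevant and much irrelevant information. We determine how far such a system can fall short of a stochastic one. If a stochastic system loses $\varepsilon$ nats of relevant information and passes $\delta$ nats of irrelevant information, then some deterministic system loses at most $(1+\eta)\varepsilon$ and passes at most $C_\eta(\delta+\sqrt{\kappa\delta})$, where $\kappa=\min\{1,\varepsilon/\ln(2+\varepsilon/\delta)\}$. The constant depends neither on the source nor on the alphabets, and the order is optimal for every pair $(\varepsilon,\delta)$. As a consequence, we obtain the worst-case price of restricting the information bottleneck to hard clustering, for every value of its trade-off parameter.

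## I. Introduction

A system cannot create information by adding noise of its own, so one might expect that a signal enhancer has no use for randomness. Geiger and Kubin [1] split the information lost in a deterministic system into a relevant and an irrelevant part, and define signal enhancement as maximizing the second under a constraint on the first. They show that the information bottleneck (IB) [2] takes this form once its encoder is restricted to be a function.

What does this restriction cost? In particular, if a stochastic system separates relevant from irrelevant information almost perfectly, must a deterministic system do so too, however large the alphabets are? We show that it must, and we find the exact order of the degradation.

The two kinds of encoders have been compared in other terms. The deterministic IB [3] changes the compression cost. Quantizers with a given number of levels are compared with the IB curve in [4], and time-shared quantizers with stochastic summaries in [5]. One-shot channel simulation [6], [7] bounds the irrelevant information after derandomization by $\delta+\ln(1+\delta)+O(1)$. This does not vanish with $\delta$, so it says little about good enhancers. The case $\delta=0$ is the double Markovity lemma [8, Problem 16.25].

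The closest question is that of Wentworth and Lorell [9], who asked whether an approximate "natural latent" can be made deterministic while multiplying its total error by a constant. We recall, but have not verified, a 2026 online announcement of a machine-checked affirmative answer, and we claim no priority for that statement. It does not settle our problem. Its function may look at the relevant variable, which an enhancer cannot do, and it controls only the sum of the errors. A sharper form of it follows from our proof.

We define the irrelevant information left at the output of a system in Section II and study it in Section III. Section IV formulates the problem, and Section V contains the main results. The examples in Section VI show that they are sharp.

## II. A Definition of Residual Irrelevant Information

Let $X$ be a random variable (RV) on a finite alphabet, and let the relevant RV $S$ be arbitrary. A *stochastic system* draws its output $U$ from a law $p_X$ on a finite set $\mathcal U$, independently of all other RVs given $X$. A *deterministic system* outputs $Y=g(X)$. As in [1], the relevant and the irrelevant information loss are
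$$L_S(X\to U)=I(X;S|U),\qquad L_{X|S}(X\to U)=H(X|U,S).$$
The latter is at most $H(X|S)$, and we are interested in the shortfall.

**Definition 1** (Residual Irrelevant Information). The irrelevant information passed by a system is
$$R_S(X\to U)=H(X|S)-L_{X|S}(X\to U)=I(X;U|S).$$

This quantity is also the compression term of the conditional entropy bottleneck [10]. For a deterministic system it equals $H(Y|S)$. A perfect enhancer has $L_S=R_S=0$.

Logarithms are natural and $H_2$ is the binary entropy function. The constants $c,C>0$ are universal, while $C_\eta$ and $C_\theta$ depend only on their subscripts. We use Pinsker's inequality, the bounds $\sum(\sqrt\nu-\sqrt\mu)^2\le D(\nu\|\mu)\le\chi^2(\nu\|\mu)$, and the Donsker–Varadhan inequality $\mathrm E_\nu f\le D(\nu\|\mu)+\ln \mathrm E_\mu e^f$.

## III. Properties of Residual Irrelevant Information

Let $U_1,U_2,\dots$ be outputs of the same system that are conditionally independent given $X$, and put
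$$J_n=I(X;U_{n+1}|U_1^n).$$

**Proposition 1** (Elementary Properties). *Let $L_S(X\to U)\le\varepsilon$ and $R_S(X\to U)\le\delta$.*

1. *If $Z$ is a function of $X$, then $I(X;S|U,Z)\le\varepsilon$ and $I(X;U|S,Z)\le\delta$.*
2. *Both $I(X;U_1^n|S)$ and $I(X;U_2^{n+1}|S,U_1)$ are at most $n\delta$.*
3. *The sequence $J_n$ is non-increasing, and $J_1+\dots+J_n\le\varepsilon+n\delta$.*

*Proof.* The first property is the chain rule. Both quantities in the second are at most $nH(U|S)-nH(U|X)$. The sequence $J_n=H(U_{n+1}|U_1^n)-H(U|X)$ is non-increasing by exchangeability. Finally,
$$J_1+\dots+J_n=I(S;U_2^{n+1}|U_1)+I(X;U_2^{n+1}|S,U_1)\le I(S;X|U_1)+n\delta.\qquad\square$$

We next measure the irrelevant information passed by thresholding a function. For a law $\mu$ of $X$ and a real function $\phi$, let
$$N_\mu(\phi)=\int_{\mathbb R}H_2\big(\mu(\phi>t)\big)\,dt .$$
This is the cumulative paired entropy [11], and a one-sided version appears as a lower bound in [6]. Averaging over $\mu=P_{X|S}$ gives
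$$N_S(\phi)=\int_{\mathbb R}H\big(\mathbf 1\{\phi(X)>t\}\,\big|\,S\big)\,dt.\tag{1}$$

**Lemma 1.** *$N_\mu$ is a seminorm that vanishes on constants. If $\rho=d\nu/d\mu$ and $D=D(\nu\|\mu)$, then for $M>1$ and $0<\sigma\le1$,*
$$N_\mu(\rho)\le2D+3\sqrt D,\tag{2}$$
$$N_\mu\big((\rho-M)_+\big)\le\Big(2+\frac{\ln(1/\sigma)}{\ln M}\Big)D+\sigma.\tag{3}$$

*Proof.* See Appendix A.

In the sequel, a *random function* $g$ is drawn independently of all RVs. Information quantities are computed for each realization, and $\mathrm E_g$ averages over the realizations. We write $T$ for an arbitrary relevant RV, which need not equal $S$.

**Proposition 2** (Direct Rounding). *Let $R_S(X\to U)\le\delta$. There is a random function with $\Pr(g(x)=u)=p_x(u)$ such that $\mathrm E_gL_T(X\to g(X))\le L_T(X\to U)$ for every $T$, and*
$$\mathrm E_gH(g(X)|S)\le\sum_uN_S\big(p_\cdot(u)\big)\le2\delta+3\sqrt\delta.\tag{4}$$

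*Proof.* See Appendix B.

## IV. Signal Enhancement, Determinism, and the Information Bottleneck

The signal enhancement problem of [1] is to minimize $R_S$ over deterministic systems under a constraint on $L_S$. Its variational form minimizes
$$F_\alpha(U)=R_S(X\to U)+\alpha L_S(X\to U),\qquad\alpha>0.$$
With $\beta=1+\alpha$ we have $F_\alpha(U)=I(X;U)-\beta I(S;U)+\alpha I(S;X)$. Hence $F_\alpha$ is the IB functional, shifted so that a perfect enhancer has cost zero. Likewise, the measure $\Delta P$ discussed in [1] equals $H(X|S)-F_\alpha$.

**Definition 2** (Price of Determinism). $\Pi(\alpha)$ is the smallest number such that, for every source $(S,X)$ and every stochastic system, some function $g$ satisfies $F_\alpha(g(X))\le\Pi(\alpha)F_\alpha(U)$.

Proposition 2 does not show that $\Pi(\alpha)$ is finite, since $\sqrt\delta$ can be much larger than $\delta+\alpha\varepsilon$. The correct scale turns out to be
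$$\Psi(\varepsilon,\delta)=\delta+\sqrt{\kappa\delta},\qquad\kappa=\min\Big\{1,\frac{\varepsilon}{\ln(2+\varepsilon/\delta)}\Big\},$$
with $\Psi(\varepsilon,0)=0$.

With $\psi(r)=\sqrt{r/\ln(2+r)}$ we can write $\Psi=\delta+\min\{\sqrt\delta,\ \delta\psi(\varepsilon/\delta)\}$. Since $\psi(r)$ increases and $\psi(r)/r$ decreases, $\Psi$ is non-decreasing in both arguments. Moreover, $\Psi\le2(\varepsilon+\delta)$.

## V. Near-Optimality of Deterministic Systems

We build the deterministic system in two stages. The first stage cuts the input alphabet into cells on which $p_x$ varies little. It rounds a resampled version of the system, which draws $n$ outputs and then samples $k$ further ones from their predictive law.

Resampling was proposed for natural latents in [9]. Bounding a variation by entropy increments, and then choosing a scale at which the increment is small, is an idea from the study of harmonic functions [12].

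**Lemma 2** (Coarse Partition). *Let $R_S(X\to U)\le\delta$ and $1\le k\le n$. Let $Q_w$ be the law of $U_{k+1}$ given $U_1^k=w$. There is a random function $g_0$ with values in $\mathcal U^k$ such that, for all $\ell\ge1$,*
$$\mathrm E_{g_0}H(g_0(X)|S)\le10n\delta+6\sqrt{k\delta\,nJ_n},\tag{5}$$
$$\mathrm E_{g_0}\mathrm E\min\{D(p_X\|Q_{g_0(X)}),\ell\}\le2J_k+2\ell kJ_n.\tag{6}$$

*Proof.* See Appendix C.

Because of the truncation in (6), a cell may still contain rare inputs that carry a great deal of relevant information. The second stage separates these inputs and merges the others. Merging is justified by a strong data processing inequality.

**Lemma 3** (Contraction). *Let $0<\theta\le1$ and $K\ge2$. Let a system $p'$ have output $U'$ with law $q'$. If $p'_x\le Kq'$ for all $x$ and*
$$\mathrm E\|p'_X-q'\|_1\le\tfrac18\theta^2K^{-3-2/\theta},$$
*then $I(U';T)\le\theta I(X;T)$ for every $T$.*

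*Proof.* See Appendix D.

**Lemma 4** (Refinement). *Let $R_S(X\to U)\le\delta$, $0<\theta\le1/8$ and $\ell\ge1$. For a law $Q$ on $\mathcal U$, put $\Delta=\mathrm E\min\{D(p_X\|Q),\ell\}$. There is a random function such that, for every $T$,*
$$\mathrm E_gH(g(X)|S)\le C_\theta\big(\delta+\sqrt{\delta\Delta/\ell}\big),\tag{7}$$
$$\mathrm E_gL_T(X\to g(X))\le\frac{L_T(X\to U)}{1-3\theta}+6\Delta\,\mathbf 1\{\ell>1\}.\tag{8}$$

*Proof.* See Appendix E.

The two stages combine as follows.

**Proposition 3** (Two-Stage Rounding). *Suppose that $R_S(X\to U)\le\delta$ and $J_1+\dots+J_n\le\varepsilon+2n\delta$ for all $n$. For $0<\eta\le1$ there is a random function such that, for every $T$,*
$$\mathrm E_gH(g(X)|S)\le C_\eta\Psi(\varepsilon,\delta),\qquad \mathrm E_gL_T(X\to g(X))\le(1+\eta)L_T(X\to U)+\eta\varepsilon.$$

*Proof.* See Appendix F.

Selecting one realization gives our main result.

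**Theorem 1** (Deterministic Signal Enhancement). *Let a stochastic system satisfy $L_S(X\to U)\le\varepsilon$ and $R_S(X\to U)\le\delta$. For every $0<\eta\le1$ there is a deterministic system $Y=g(X)$ with*
$$L_S(X\to Y)\le(1+\eta)\varepsilon,\qquad R_S(X\to Y)\le C_\eta\Psi(\varepsilon,\delta).$$

*Proof.* By Proposition 1 we may apply Proposition 3 with $T=S$ and with $\eta/5$ in place of $\eta$. It gives $\mathrm E_gL_S\le a=(1+2\eta/5)\varepsilon$ and $\mathrm E_gR_S\le b=C_{\eta/5}\Psi$.

If $a,b>0$, some realization satisfies $L_S/a+(\eta/5)R_S/b\le1+\eta/5$. For this realization $L_S\le(1+\eta)\varepsilon$ and $R_S\le6b/\eta$. If $a$ or $b$ is zero, the corresponding quantity vanishes almost surely, and we select a realization for the other one. $\square$

The order of $\Psi$ cannot be improved, even if a much larger relevant loss is tolerated.

**Theorem 2** (Converse). *For all $\varepsilon\ge0$, $\delta>0$ and $L_0<\infty$ there are a finite source and a stochastic system with $L_S\le\varepsilon$ and $R_S\le\delta$, such that every deterministic system with $L_S\le L_0$ has $R_S\ge c\,\Psi(\varepsilon,\delta)$.*

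*Proof.* See Sections VI-A and VI-B.

**Corollary 1** (Price of Determinism). *For all $\alpha>0$,*
$$c\Big(1+\frac1{\sqrt{\alpha\ln(2+1/\alpha)}}\Big)\le\Pi(\alpha)\le C\Big(1+\frac1{\sqrt{\alpha\ln(2+1/\alpha)}}\Big).$$

*Proof.* The monotonicity properties of $\psi$ give $\psi(r)\le\psi(1/\alpha)(1+\alpha r)$. Thus $\Psi\le\delta+\psi(1/\alpha)(\delta+\alpha\varepsilon)$, and Theorem 1 with $\eta=1$ yields the upper bound.

For the lower bound, use Theorem 2 with $\varepsilon=1/2$, $\delta=\alpha/2$ and $L_0=\Psi/\alpha$. The stochastic system has $F_\alpha\le\alpha$. Every deterministic system has $F_\alpha\ge\min\{c,1\}\Psi$, where $\Psi=\frac\alpha2(1+\psi(1/\alpha))$. $\square$

Hard clustering therefore comes within one universal factor of the optimal IB cost $F_\alpha$ for all $\beta\ge2$. The price diverges only as $\beta\downarrow1$. For $\beta=2$, the order of the optimal cost can be computed without any optimization.

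**Corollary 2.** *Let $S$ be finite, and let $S'$ be a copy of $S$ that is conditionally independent of it given $X$. Then*
$$I(X;S'|S)\le\min_gF_1(g(X))\le C\,I(X;S'|S).$$

*Proof.* For $Y=g(X)$,
$$I(X;S'|S)=I(Y;S'|S)+I(X;S'|Y,S)\le H(Y|S)+I(X;S'|Y)=F_1(Y).$$
For the upper bound, apply Theorem 1 to $U=S'$, which has $L_S=R_S=I(X;S'|S)$. $\square$

Since no alphabet size enters the bounds, they extend to continuous-valued signals.

**Corollary 3.** *Let $\varepsilon,\delta>0$ and $I(S;X)<\infty$. Then Theorem 1 holds for $X$ and $U$ with values in standard Borel spaces, and $g$ can be taken to be a finite quantizer.*

*Proof.* See Appendix G.

Finally, we return to the question of [9].

**Corollary 4** (Natural Latents). *Let finite RVs satisfy $I(X_1;X_2|U)\le\varepsilon$, $I(X_1;U|X_2)\le\delta$ and $I(X_2;U|X_1)\le\delta$. Then some $Y=g(X_1,X_2)$ satisfies*
$$H(Y|X_1)+H(Y|X_2)\le C\,\Psi(\varepsilon,\delta),\qquad I(X_1;X_2|Y)\le C(\varepsilon+\delta).$$

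*Proof.* See Appendix H.

That question asks for the bound $C(\varepsilon+\delta)$ on both quantities. Our first bound is of smaller order when $\delta\ll\varepsilon$.

## VI. Examples

The first two examples prove Theorem 2, and the third shows that the slack $\eta$ is needed. We use the fact that $I(X;S|Y)\ge I(X;S|Y,Z)$ whenever $Z$ is a function of $S$.

### A. Clusters joined by long paths

Assume $\kappa\ge\delta$, so that $\Psi\le2\sqrt{\kappa\delta}$. For some $c_0>0$ there are 3-regular graphs with arbitrarily many vertices, say $n$, in which at least $c_0|B|$ edges leave every vertex set $B$ with $|B|\le n/2$ [13]. Take such a graph and replace each edge by a path of $b=\lceil\sqrt{\kappa/\delta}\rceil$ links. With $m=\kappa/6$, the source has three modes:

- With probability $m$, $X=S$ is a uniformly chosen original vertex.
- With probability $m$, $S$ is a uniformly chosen link and $X$ is a uniformly chosen endpoint of it.
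- Otherwise, $X=S$ is a dummy symbol.

The stochastic system passes the dummy symbol unchanged. At position $i$ on the path from $v$ to $v'$, it outputs $v$ with probability $\cos^2(\pi i/2b)$ and $v'$ otherwise.

Let $p,p'$ be the output laws at the two ends of a link $s$. The $\chi^2$-bound gives
$$I(X;U|S=s)\le\sum\frac{(p-p')^2}{2(p+p')}\le\sum(\sqrt p-\sqrt{p'})^2\le\Big(\frac\pi{2b}\Big)^2,$$
so $R_S\le m(\pi/2b)^2\le\delta$. Given that $U$ is a particular vertex, $S$ takes at most $3b+1$ values. With $r=\varepsilon/\delta$ we have $b\le2+r$ and $3b+1\le(2+r)^3$. Therefore
$$L_S\le H(S|U)\le2m\ln(3b+1)\le\kappa\ln(2+r)\le\varepsilon.$$

Now let $Y=g(X)$ satisfy $L_S\le L_0$. If $g$ were constant on more than $n/2$ original vertices, conditioning on the mode would give $L_S\ge\frac m2\ln\frac n2$. This exceeds $L_0$ for large $n$.

By expansion, at least $c_0n/2$ of the $3n/2$ paths thus join vertices with different outputs. Each of these paths contains a link whose endpoints have different outputs. Since $b\le2\sqrt{\kappa/\delta}$,
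$$H(Y|S)\ge\frac{c_0\,m\ln2}{3b}\ge\frac{c_0\ln2}{72}\,\Psi(\varepsilon,\delta).$$

This example explains the form of $\Psi$. A stochastic system fades from one label to the next at a cost of order $m/b^2$, whereas a deterministic system must jump, at a cost of order $m/b$. The logarithm in $\kappa$ is the relevant information carried by the position along the path.

### B. Observation through a list

Assume $\kappa<\delta$, so that $\Psi\le2\delta$. Choose an integer $b\ge2$ and $m\le1/2$ with $m\ln b=\delta$. Let $X$ be uniform on $n$ points. With probability $1-m$ let $S=X$, and otherwise let $S$ be a uniformly chosen $b$-element set containing $X$. The system $U=X$ has $L_S=0$ and $R_S=H(X|S)=\delta$.

For $Y=g(X)$, let $K$ be the size of the cell containing $X$. Then $L_S\ge\frac12\mathrm E\ln K$, so $L_S\le L_0$ implies $\Pr(K>\sqrt n)\le4L_0/\ln n$. If $K\le\sqrt n$, the list contains a second point of that cell with probability at most $b\sqrt n/(n-1)$.

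Thus $H(X|Y,S)\to0$ as $n\to\infty$, uniformly over such $g$. For large $n$ we get $H(Y|S)=\delta-H(X|Y,S)\ge\Psi/4$.

### C. Binary input and an erasing system

Let $X$ be a fair bit, and let $U$ reveal $X$ with probability $2\eta<1$ and erase it otherwise. Then $\varepsilon=(1-2\eta)I(S;X)$ and $\delta=2\eta H(X|S)$. Choose $S$ with $I(S;X)>0$ so small that $\varepsilon\le\delta$, which gives $\Psi\le3\delta$.

A constant system loses more than $(1+\eta)\varepsilon$. The system in Theorem 1 must therefore be injective, and it passes $\delta/(2\eta)$. Hence $C_\eta\ge1/(6\eta)$.

## VII. Conclusion

We determined, up to constants, the worst-case amount of irrelevant information a deterministic enhancer must pass in order to nearly match the relevant loss of a stochastic one. Determinism costs a constant factor unless suppressing irrelevant information is weighted far above preserving relevant information. In that regime the price grows like $1/\sqrt{\alpha\ln(1/\alpha)}$.

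We have not optimized the constants. Our $C_\eta$ is exponential in $1/\eta$, while Section VI-C forces only linear growth. Closing this gap and finding the value of $\Pi(1)$ remain open.

## Appendix

Throughout, $\Phi(t)=t\ln t-t+1\ge0$, so that $D(\nu\|\mu)=\mathrm E_\mu\Phi(d\nu/d\mu)$. We write $q_s$ for the law of $U$ given $S=s$. The function $\rho_{s,u}(x)=p_x(u)/q_s(u)$ is the density of $P_{X|s,u}$ with respect to $P_{X|s}$. The corresponding divergence $D_{s,u}$ satisfies $\mathrm ED_{S,U}=R_S(X\to U)$.

### A. Proof of Lemma 1

Let $\xi$ be a standard logistic RV. For an event $B$ of probability $a$,
$$\mathrm E[\xi\mathbf 1_B]\le\int_{1-a}^1\ln\frac y{1-y}\,dy=H_2(a),$$
with equality if $B$ is an upper level set of $\xi$. Integrating over the level sets of $\phi$ shows that $N_\mu(\phi)$ is the maximum of $\mathrm E[\xi\phi(X)]$ over all couplings of $\xi$ and $X\sim\mu$. The monotone coupling attains it. Since $\xi$ is symmetric, $N_\mu$ is a seminorm that vanishes on constants.

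For $0<b\le1/2$ we have $\ln\mathrm Ee^{b\xi}=\ln(\pi b/\sin\pi b)\le2b^2$. Indeed, the ratio of the left side to $b^2$ increases with $b$ and equals $4\ln(\pi/2)<2$ at $b=1/2$. The Donsker–Varadhan inequality gives $N_\mu(\rho)\le D/b+2b$. The choice $b=\min\{1/2,\sqrt{D/2}\}$ proves (2), the case $D=0$ being trivial.

For (3), put $a(t)=\mu(\rho>t)$. For all $y>0$ we have $H_2(a)\le a\ln(e/a)\le a\ln(1/y)+y$. With $y=\sigma/t^2$ this gives
$$\int_M^\infty H_2(a(t))\,dt\le\Big(2+\frac{\ln(1/\sigma)}{\ln M}\Big)\int_M^\infty a(t)\ln t\,dt+\sigma.$$
The last integral is at most $\mathrm E_\mu[\Phi(\rho)\mathbf 1\{\rho>1\}]\le D$. $\square$

### B. Proof of Proposition 2

We use the correlated sampling of [14], [15]. Draw $(u_j,t_j)$, $j\ge1$, independently and uniformly from $\mathcal U\times[0,1]$, and put $A_j=\{x:p_x(u_j)>t_j\}$. Each $x$ lies in $A_j$ with probability $\gamma=1/|\mathcal U|$. Let $i(x)$ be the first $j$ with $x\in A_j$, and set $g(x)=u_{i(x)}$.

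Then $g(x)$ has law $p_x$. The bound on $L_T$ follows from
$$\mathrm E_gI(T;g(X))=I(T;g(X),g)\ge I(T;U).$$

Fix $\mu=P_{X|s}$ and put $a_j=\mu(A_j)$. The numbers $a_i\prod_{j<i}(1-a_j)$ sum to at most one. Bounding entropy by cross entropy,
$$H(g(X)|S=s)\le H(i(X)|S=s)\le\sum_j\mathrm E_\mu\big[\mathbf 1\{i(X)\ge j\}\,l_j(X)\big],$$
where $l_j=-\ln a_j$ on $A_j$ and $l_j=-\ln(1-a_j)$ elsewhere.

For fixed $x$, the event $i(x)\ge j$ has probability $(1-\gamma)^{j-1}$ and is independent of $A_j$. The right side therefore has mean
$$\gamma^{-1}\mathrm EH_2(a_1)=\sum_uN_\mu(p_\cdot(u))=\sum_uq_s(u)N_\mu(\rho_{s,u}).$$
Averaging over $S$ and using (2) and Jensen's inequality proves (4). $\square$

### C. Proof of Lemma 2

Put $V=U_1^n$ and $W=U_{n+1}^{n+k}$. Let $g_0$ be the random function that Proposition 2 assigns to the system
$$\tilde p_x(w)=\sum_vP(v|x)P(w|v).$$
For fixed $s$,
$$\tilde p_x(w)-P(w|s)=\sum_v\big(P(w|v)-P(w|s)\big)P(v|x).$$
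Let $D_{s,v}=D(P_{X|s,v}\|P_{X|s})$. The seminorm property and (2) give
$$\sum_wN_S(\tilde p_\cdot(w))\le\mathrm E\Big[\|P_{W|V}-P_{W|S}\|_1\big(2D_{S,V}+3\sqrt{D_{S,V}}\big)\Big].\tag{9}$$

By Proposition 1 we have $\mathrm ED_{S,V}\le n\delta$, $I(X;W|S)\le k\delta$ and $I(X;W|V)\le kJ_n$. Comparing both laws in (9) with $P_{W|X}$ through Pinsker's inequality yields
$$\mathrm E\|P_{W|V}-P_{W|S}\|_1^2\le4k(J_n+\delta).$$
This distance is also at most 2. By the Cauchy–Schwarz inequality, (9) is at most $4n\delta+6\sqrt{nk\delta(J_n+\delta)}$. Since $k\le n$, this proves (5).

By convexity, $\mathrm ED(P_{W|X}\|\tilde p_X)\le I(X;W|V)\le kJ_n$. Moreover, $\mathrm ED(p_X\|Q_W)=J_k$. To obtain (6), multiply
$$\tilde p_x(w)\le2P(w|x)+2\Big(\sqrt{\tilde p_x(w)}-\sqrt{P(w|x)}\Big)^2$$
by $\min\{D(p_x\|Q_w),\ell\}$, sum over $w$, and average over $X$. $\square$

### D. Proof of Lemma 3

Let $\mu$ be the law of $X$ and put $\tau=\mathrm E\|p'_X-q'\|_1$. Let $\nu$ be another input law, with output law $\nu p'$ and $D=D(\nu\|\mu)$. It suffices to show $D(\nu p'\|q')\le\theta D$, since we can then average over $\nu=P_{X|T}$.

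The functions $z_u(x)=p'_x(u)/q'(u)-1$ satisfy $|z_u|\le K$, $\mathrm E_\mu z_u=0$ and $\sum_uq'(u)\mathrm E_\mu z_u^2\le K\tau$. The identity $\nu-\mu=(\sqrt\nu-\sqrt\mu)^2+2\sqrt\mu(\sqrt\nu-\sqrt\mu)$ gives
$$|\mathrm E_\nu z_u|\le KD+2\sqrt{D\,\mathrm E_\mu z_u^2}.$$
Hence
$$D(\nu p'\|q')\le\sum_uq'(u)(\mathrm E_\nu z_u)^2\le2K^2D^2+8K\tau D.$$
As $8K\tau\le\theta/2$, this settles the case $D\le\theta/(4K^2)$.

For larger $D$, put $h(x)=D(p'_x\|q')$. Then $0\le h\le\ln K$ and $\mathrm E_\mu h\le K\tau$. Convexity, the Donsker–Varadhan inequality and $e^y-1\le ye^y$ give
$$D(\nu p'\|q')\le\mathrm E_\nu h\le\frac\theta2\Big(D+\ln\mathrm E_\mu e^{2h/\theta}\Big)\le\frac\theta2D+K^{1+2/\theta}\tau\le\frac\theta2D+\frac{\theta^2}{8K^2}\le\theta D.\qquad\square$$

### E. Proof of Lemma 4

If $\Delta=0$, then $U$ is independent of $X$ and a constant function suffices. If $\delta=0$, Proposition 2 suffices. Otherwise put
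$$\lambda=\max\Big\{\ell,\ \frac\theta{30}\ln\frac1\Delta\Big\},\qquad\Lambda=2e^{2\lambda},\qquad f(x)=\sum_u\big(p_x(u)-\Lambda Q(u)\big)_+ .$$
If $\lambda=1$, then $\ell=1$ and $\Delta\ge e^{-30/\theta}$, so Proposition 2 again suffices. We may thus assume $\lambda>1$.

*Step 1: Bounding $N_S(f)$.* Since $\Phi(t)\ge\lambda(t-e^\lambda)_+$,
$$\mathrm Ef(X)\le\mathrm E\sum_u\big(p_X(u)-e^\lambda Q(u)\big)_+\le\mathrm E\min\Big\{1,\frac{D(p_X\|Q)}\lambda\Big\}\le\frac\Delta\ell.\tag{10}$$
Call a pair $(s,u)$ *heavy* if $q_s(u)>2e^\lambda Q(u)$. For such a pair, $q_s(u)\le2(q_s(u)-e^\lambda Q(u))$. By Jensen's inequality and (10), $(S,U)$ is heavy with probability at most $2\Delta/\ell$.

With $M_{s,u}=\Lambda Q(u)/q_s(u)$, the seminorm property gives
$$N_S(f)\le\mathrm E\,N_{P_{X|S}}\big((\rho_{S,U}-M_{S,U})_+\big).$$
For heavy pairs we use $N_\mu((\rho-M)_+)\le N_\mu(\rho)$ and (2). The other pairs have $M_{s,u}\ge e^\lambda$, and for them we use (3) with $\sigma=\min\{1,\delta\}$. Together,
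$$N_S(f)\le3\delta+3\sqrt{2\delta\Delta/\ell}+\frac\delta\lambda\ln\frac1\sigma .$$
Since $\ln(1/\sigma)\le(\ln(1/\Delta))_++(\ln(\Delta/\delta))_+\le30\lambda/\theta+\sqrt{\Delta/\delta}$, we obtain
$$N_S(f)\le(3+30/\theta)\delta+6\sqrt{\delta\Delta/\ell}.$$

*Step 2: The system.* By (1), there is $t\in[\theta/2,\theta]$ such that $A=\{f\le t\}$ satisfies $H(\mathbf 1_A(X)|S)\le2N_S(f)/\theta$. By (10), $\Pr(A^c)\le2\Delta/(\theta\ell)$.

Let $g$ map all of $A$ to one new symbol. On $A^c$, let $g$ be given by Proposition 2 for the source conditioned on $A^c$. By Proposition 1,
$$\mathrm E_gH(g(X)|S)\le\frac2\theta N_S(f)+2\delta+3\sqrt{\Pr(A^c)\,\delta},$$
which proves (7).

*Step 3: The loss.* The mean loss on $A^c$ is at most $\Pr(A^c)I(X;T|U,A^c)$. By Proposition 1, it remains to compare
$$L_A=\Pr(A)I(X;T|A)\quad\text{with}\quad L'_A=\Pr(A)I(X;T|U,A).$$
For each $x\in A$ we will choose a measure $k_x\le p_x$ of mass $m_x\ge1-2\theta$. Let $U'$ be the output of the system $p'_x=k_x/m_x$. Then $p_x=(1-2\theta)p'_x+2\theta p''_x$ for some system $p''$. Convexity and data processing give
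$$L_A-L'_A=\Pr(A)I(U;T|A)\le\Pr(A)I(U';T|A)+2\theta L_A.\tag{11}$$
Put $k_x^0=\min\{p_x,\Lambda Q\}$, which has mass $1-f(x)\ge1-\theta$ on $A$.

*Case $\lambda=\ell>1$.* Take $k_x=k^0_x$. Then $D(p'_x\|Q)\le\ln(2\Lambda)\le4\ell$. Since $\Phi$ increases on $[1,\infty)$, we also have
$$m_xD(p'_x\|Q)+\Phi(m_x)=\sum_uQ(u)\Phi\Big(\frac{k_x(u)}{Q(u)}\Big)\le D(p_x\|Q).$$
Hence $D(p'_x\|Q)\le4\min\{D(p_x\|Q),\ell\}$, and $\Pr(A)I(U';T|A)\le\Pr(A)I(U';X|A)\le4\Delta$. By (11), $L_A\le(L'_A+4\Delta)/(1-2\theta)$, which gives (8).

*Case $\lambda>\ell$.* Now $\sqrt\Delta=e^{-15\lambda/\theta}$, and in particular $\Pr(A)\ge1/2$. Pinsker's inequality gives $\mathrm E\|p_X-Q\|_1\le2\sqrt\Delta$, and therefore
$$\mathrm E\big[\|k^0_X-Q\|_1\,\big|\,A\big]\le4\sqrt\Delta.$$
It follows that $B=\{u:\mathrm E[k^0_X(u)|A]<Q(u)/2\}$ satisfies $Q(B)\le8\sqrt\Delta$. Take $k_x=k_x^0\mathbf 1_{B^c}$. Its mass is at least $1-\theta-8\Lambda\sqrt\Delta\ge1-2\theta$.

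The law $q'=\mathrm E[p'_X|A]$ is at least $Q/2$ outside $B$. Hence $p'_x\le4\Lambda q'\le e^{5\lambda}q'$. Furthermore,
$$\|p'_x-Q\|_1\le2\|k_x-Q\|_1\le2\|k_x^0-Q\|_1+2Q(B),$$
so that
$$\mathrm E\big[\|p'_X-q'\|_1\,\big|\,A\big]\le2\,\mathrm E\big[\|p'_X-Q\|_1\,\big|\,A\big]\le48\sqrt\Delta.$$
Lemma 3 applies with $K=e^{5\lambda}$, because $\lambda(5/\theta-15)\ge\ln(384/\theta^2)$ for $\lambda\ge1$ and $\theta\le1/8$. Thus $\Pr(A)I(U';T|A)\le\theta L_A$. By (11), $L_A\le L'_A/(1-3\theta)$, which gives (8). $\square$

### F. Proof of Proposition 3

If $\delta=0$ or $\kappa=1$, Proposition 2 suffices. Otherwise put $r=\varepsilon/\delta$, so that $\Psi=\delta+\sqrt{\varepsilon\delta/\ln(2+r)}$.

Draw $g_0$ from Lemma 2. In each cell $\{g_0=w\}$, apply Lemma 4 to the conditional source, with $Q=Q_w$ and $\theta=\eta/8$. Let $g$ output both labels.

By Proposition 1, the conditional values of $R_S(X\to U)$ and $L_T(X\to U)$ average to at most their unconditional values. By (6), the conditional values of $\Delta$ average to at most $\bar\Delta=2J_k+2\ell kJ_n$. The chain rule and the Cauchy–Schwarz inequality give
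$$\mathrm E_gH(g(X)|S)\le10n\delta+6\sqrt{k\delta\,nJ_n}+C_\theta\Big(\delta+\sqrt{\delta\bar\Delta/\ell}\Big),\tag{12}$$
$$\mathrm E_gL_T(X\to g(X))\le(1+\eta)L_T(X\to U)+6\bar\Delta\,\mathbf 1\{\ell>1\}.\tag{13}$$
It remains to choose $k$, $n$ and $\ell$. Let $r_0$ be sufficiently large, depending only on $\eta$.

If $r\le r_0$, take $k=n=\ell=1$. Then $J_1\le(r_0+2)\delta$, so (12) is at most $C_\eta\delta$. The last term of (13) vanishes.

If $r>r_0$, take $k=\lceil24/\eta\rceil$ and $\ell=\ln r$. Over the integers $n\in[r^{1/6},r^{1/3}]$, the sum of $J_n$ is at most $\varepsilon+2r^{1/3}\delta\le2\varepsilon$, while the sum of $1/n$ is at least $\ell/7$. Some $n$ in this range therefore satisfies
$$nJ_n\le14\varepsilon/\ell,$$
and $n\ge k$ because $r_0$ is large. Monotonicity gives $J_k\le\varepsilon/k+2\delta$, and so
$$\bar\Delta\le\big(2/k+4/r+28k\,r^{-1/6}\big)\varepsilon\le\eta\varepsilon/6.$$
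Thus (13) is the required bound on the loss. Finally, $n\delta\le r^{1/3}\delta\le\sqrt{\varepsilon\delta/\ell}$. Hence (12) is at most $C_\eta(\delta+\sqrt{\varepsilon\delta/\ln r})\le2C_\eta\Psi$. $\square$

### G. Proof of Corollary 3

Fix $\zeta>0$. Replace $U$ by a finite quantization that lowers $I(S;U)$ by at most $\zeta$. This does not increase $R_S$.

Let $\hat X$ be the probability vector $p_X$ rounded to a finite net of the simplex, and draw $\hat U$ from $\hat X$. Entropy is uniformly continuous on the simplex. For a fine enough net, each of $H(U)$, $H(U|S)$ and $H(U|X)$ therefore changes by at most $\zeta$. Thus
$$L_S(X\to\hat U)\le\varepsilon+3\zeta,\qquad R_S(\hat X\to\hat U)\le\delta+2\zeta.$$

Apply Theorem 1 with $\eta/2$ to the input $\hat X$. Relevant losses add in a cascade [1], so
$$L_S(X\to Y)\le L_S(X\to\hat X)+(1+\eta/2)L_S(\hat X\to\hat U)\le(1+\eta/2)(\varepsilon+3\zeta).$$
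Since $\Psi$ is monotone and continuous, a small $\zeta$ completes the proof. $\square$

### H. Proof of Corollary 4

Let $X=(X_1,X_2)$ and $S=(B,X_B)$, where $B$ is an independent uniform index in $\{1,2\}$. Then $R_S(X\to U)\le\delta$. For the output $V$ of any system, expanding in entropies gives
$$I(X_1;X_2|V)=I(X_1;X_2)-I(X;V)+2R_S(X\to V).\tag{14}$$
Subtracting the cases $V=U_1^{n+1}$ and $V=U_1$ yields
$$J_1+\dots+J_n\le\varepsilon+2I(X;U_2^{n+1}|S,U_1)\le\varepsilon+2n\delta.$$

Apply Proposition 3 with $\eta=1$, taking for $T$ a further conditionally independent copy of $U$. Then $L_T(X\to U)=J_1\le\varepsilon+2\delta$. By Markov's inequality, some $Y=g(X)$ satisfies
$$H(Y|X_1)+H(Y|X_2)=2H(Y|S)\le C\Psi,\qquad I(X;U|Y)\le C(\varepsilon+\delta).$$
Since $I(X;U)-H(Y)\le I(X;U|Y)$, comparing (14) for $V=Y$ and $V=U$ gives
$$I(X_1;X_2|Y)\le\varepsilon+I(X;U|Y)+2H(Y|S).$$
The claim follows from $\Psi\le2(\varepsilon+\delta)$. $\square$
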